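# The Time–Memory Tradeoff for Monotone Exact Solutions to the Test Sequencing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A doctor may order any of $n$ costly tests, each with $c$ possible results, before treating an uncertain disorder. The best known exact methods take about $(c+1)^n$ operations and about as much memory, although the problem is specified by about $c^n$ numbers. We study the price of using less memory. For every fixed $c\ge2$ and $1<\mu<c+1$, we give an exact algorithm that uses $\mu^{n+o(n)}$ memory and $\tau_c(\mu)^{n+o(n)}$ operations, where $\tau_c$ is given by an explicit integral. We prove that the base $\tau_c(\mu)$ is optimal among monotone programs, even with two treatments and two disorder states. A monotone program is a fixed sequence of maximizations and differentiable nondecreasing operations, with all probabilistic inference free of charge. The class includes the decision tree, influence diagram and decision circuit solutions, but not methods that subtract optimized values or branch on the data. The lower bound uses no complexity hypothesis. For binary tests and memory comparable to the input, the optimal base is about $3.87$. With subexponential memory, monotone programs need superexponential time.

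## 1 INTRODUCTION

Suppose that a doctor can order tests one at a time, paying for each and seeing its result, until she decides to treat. Her best next step depends on the results she has seen but not on their order. An exact method can therefore solve each set of observations once and reuse the answer. Reuse requires storage, however. With 25 binary tests there are about 34 million joint results and about 850 billion sets of observations. This paper asks how fast the problem can be solved when most of those answers cannot be kept.

Liu and Shachter (2015) analyzed the two extremes. A pure decision tree reuses no optimized value and has size $O(c^n n!)$. A decision circuit (Bhattacharjya and Shachter, 2007) reuses all of them and has size $O(n(c+1)^{n-1})$, which Liu and Shachter showed to be optimal for methods that examine the entire policy space. The same recursion is used in oil exploration (Bickel and Smith, 2006) and to find optimal decision trees from truth tables (Guijarro et al., 1999; Aaronson, 2003). The obvious compromise is to expand the first levels as a tree and use circuits below. It takes $n^{\Omega(n)}$ time as soon as memory is reduced by an exponential factor.

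More is known about problems whose solution is a single ordering, such as the traveling salesperson problem. There, divide and conquer achieves $4^{n+o(n)}$ time with polynomial memory (Gurevich and Shelah, 1987). Intermediate tradeoffs were found by Koivisto and Parviainen (2010) and improved using extremal set systems by Ameli et al. (2026), Dallant and Kozma (2026) and Andoni et al. (2026). Those methods guess information about the optimal ordering, and their optimality results concern particular families of algorithms. They do not apply directly to a testing policy, which can use a different ordering on each of exponentially many branches.

Unconditional lower bounds for dynamic programming are usually bounds on the size of $(\max,+)$ circuits (Jerrum and Snir, 1982; Jukna, 2015; Kluk and Nederlof, 2026). We bound time and memory together, in a model that also allows products, scaling and arbitrary differentiable preprocessing. In that model we determine the exact exponential base of the running time for every exponential memory budget. We know of no earlier result of this kind for test sequencing.

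Several ingredients have precedents. Covering a dynamic program by overlapping smaller ones is central to the recent work on orderings. Exchanging partial solutions at a gate is the method of Jerrum and Snir. Cutting a computation into time intervals is standard in pebbling (Hong and Kung, 1981; Lengauer and Tarjan, 1982). Our Proposition 6 is an inequality of Kruskal–Katona type, proved by the coordinatewise entropy method of Wyner and Ziv (1973).

Section 2 defines the problem, the model and the tradeoff curve. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 compares points on the curve.

## 2 NOTATION AND FRAMEWORK

### 2.1 THE PROBLEM

There are $a$ treatments, $b$ disorder states and $n$ tests. Each test has $c$ possible results, and test $i$ costs $C_i>0$. Throughout, $c\ge2$ is fixed and $a,b$ are at most polynomial in $n$. A *scenario* $x\in\{1,\dots,c\}^n$ lists the results of all tests. The table $p(x,d)$ is the joint distribution of the scenario and the disorder, with no independence assumed. Treatment $\theta$ has value $V(d,\theta)$ under disorder $d$.

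A *state* $s\in\{1,\dots,c,*\}^n$ records the observations so far, with a star for each test not yet ordered. We identify $s$ with the set of scenarios consistent with it. Replacing star $i$ by result $y$ gives a *child* $s[i\leftarrow y]$. Write $p(s,d)$ and $p(s)$ for the marginal probabilities. The optimal expected net value is $U(*,\dots,*)$, where

$$U(s)=\max\Big\{\max_\theta\sum_d p(s,d)V(d,\theta),\ \max_{i:\,s_i=*}\Big[\sum_y U(s[i\leftarrow y])-C_i\,p(s)\Big]\Big\}.\tag{1}$$

The *layer* $L_f$ consists of the states with $f$ stars. A state with $f+r$ stars has $N(f,r)$ descendants in $L_f$, where

$$N(f,r)=\binom{f+r}{r}c^r,\qquad \frac{N(f-1,r+1)}{N(f,r)}=\frac{cf}{r+1}.\tag{2}$$

We measure time in operations and memory in stored numbers. The input is read-only and is not counted as memory.

### 2.2 MONOTONE PROGRAMS

Fix the costs and values. A *monotone program* has $M$ real registers, initially zero, and a fixed sequence of $T$ instructions. Each instruction reads the contents $v,v'$ of two registers and writes one of the following to a register:

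* $\max(v,v')$;
* $\psi(v,v',p)$, where $\psi$ is any function that is differentiable, with nonnegative partial derivatives in $v$ and $v'$, at the points where it is evaluated.

Each instruction may have its own $\psi$. The program is *exact* if its last instruction produces the optimal value for every probability table $p$ with positive entries.

Since $\psi$ sees the whole table, marginalization and Bayes' rule cost neither time nor memory. In the formulations of Liu and Shachter (2015), a value that depends on an earlier maximization is only added, maximized or scaled by probabilities. Those formulations are therefore monotone programs, in any evaluation order and with any amount of recomputation. A general monotone program need not follow (1), or compute $U(s)$ for any intermediate state.

### 2.3 THE TRADEOFF CURVE

Let

$$h(\xi)=-\xi\ln\xi-(1-\xi)\ln(1-\xi)+\xi\ln c,$$

so that $\ln|L_f|=n\,h(1-f/n)+O(\ln n)$. The function $h$ increases from $0$ to its maximum $\ln(c+1)$ at $\xi^*=c/(c+1)$. For $1<\mu<c+1$, let $\xi_0<\xi^*$ solve $h(\xi_0)=\ln\mu$, and define

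$$\tau_c(\mu)=(c+1)\exp\int_{\xi_0}^{\xi^*}\Big(1-\frac{\ln\mu}{h(\xi)}\Big)\frac{d\xi}{\xi}.\tag{3}$$

This function is continuous and decreasing in $\mu$.

Both bounds will arise in a second form. Put

$$Z(w)=(1+cw)\ln(1+cw)-cw\ln w,\qquad Z(0)=0.$$

With $\xi=cw/(1+cw)$ we have $Z(w)=h(\xi)/(1-\xi)$. The entropy bound on binomial coefficients thus gives

$$\ln N(f,r)\le f\,Z\big(r/(cf)\big).\tag{4}$$

Since $Z'(w)=c\ln(c+1/w)$, the function $Z$ is increasing, concave and unbounded. The derivative of $wZ'(w)$ is $c[\ln(c+1/w)-1/(1+cw)]>0$, so $Z$ is also convex as a function of $\ln w$.

Define the decreasing function $w(\phi)$ by $\phi\,Z(w(\phi))=\ln\mu$. Let $\phi_0=1-\xi_0$ and $\phi_1=\ln\mu/Z(1)$. Then $w(\phi_1)=1$ and $w(\phi_0)=\xi_0/(c\phi_0)<1$.

**Proposition 1.** $\displaystyle \ln\tau_c(\mu)=\ln\mu+\int_{\phi_1}^{\phi_0}\ln\frac1{w(\phi)}\,d\phi.$

*Proof.* Integrate by parts and substitute $\xi=cw/(1+cw)$. The right side becomes

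$$h(\xi_0)+\phi_0\ln\frac{c\phi_0}{\xi_0}-\int_{\xi_0}^{\xi^*}\frac{\ln\mu}{\xi\,h(\xi)}\,d\xi .$$

The first two terms sum to $\ln(c/\xi_0)=\ln(c+1)+\ln(\xi^*/\xi_0)$, which gives (3). □

## 3 A SOLUTION WITH BOUNDED MEMORY

### 3.1 FORMULATION

The algorithm works with the descendants of one state for as long as a layer of them fits in memory. When a layer is too large, it covers that layer by the descendants of slightly more specific states, which it processes one at a time. Values needed by several of those states are recomputed.

Let $M=\mu^n$ and $j=\lceil\sqrt n\rceil$. Let $\bar r(f)$ be the largest $r\le n-f$ with $N(f,r)\le M$. It does not decrease as $f$ decreases. Define stages by

$$f_\ell=\max(n-\ell j,0),\qquad r_0=0,\qquad r_\ell'=r_\ell+f_\ell-f_{\ell+1},\qquad r_{\ell+1}=\min\big(r_\ell',\bar r(f_{\ell+1})\big).$$

The *record* of a state $s$ consists of $U(s)$ and the numbers $p(s,d)$. It can be computed from the records of the children of $s$ in polynomial time.

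A call at stage $\ell$ receives a state with $m=f_\ell+r_\ell$ stars and returns the records of all its descendants in $L_{f_\ell}$. If $f_\ell=0$, it computes them directly from the input. Otherwise let $k=r'_\ell-r_{\ell+1}$, so that $0\le k\le j$, and proceed as follows.

1. Take a family $\mathcal F$ of $k$-subsets of the $m$ stars such that every $r'_\ell$-subset contains a member of $\mathcal F$.
2. For each member of $\mathcal F$ and each of its $c^k$ possible results, call stage $\ell+1$ on the resulting state. Copy the returned records into one table.
3. The table now holds every descendant in $L_{f_{\ell+1}}$. Apply (1) layer by layer up to $L_{f_\ell}$.

By induction, every returned record is correct, and the call at stage $0$ gives the optimal value. The maximizing alternative at the root is an optimal first decision. Later decisions are found by solving the remaining problem again.

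### 3.2 COMPLEXITY

A random $k$-subset lies in a given $r'_\ell$-subset with probability $q=\binom{r'_\ell}{k}/\binom mk$. Some $k$-subset therefore covers at least a fraction $q$ of the subsets still uncovered. There are at most $2^n$ subsets, so greedy selection gives $|\mathcal F|\le2n/q$. The family is computed once per stage, in $Mn^{O(j)}$ time and memory.

Every table has at most $M(cn)^j$ records, and only one call per stage is open at a time. The total memory is $\mu^{n+o(n)}$.

The number of calls made in step 2 is at most

$$\frac{2nc^k}{q}=2n\,\frac{N(f_{\ell+1},r'_\ell)}{N(f_{\ell+1},r_{\ell+1})}.$$

Let $W_\ell$ be the total number of records returned by all calls at stage $\ell$. Then $W_0=1$ and

$$W_{\ell+1}\le 2n\,W_\ell\,\frac{N(f_{\ell+1},r'_\ell)}{N(f_\ell,r_\ell)}.$$

Stage $\ell$ takes $W_\ell n^{O(j)}$ operations in all. By (2), the last ratio is a product of factors $cf/(r+1)$, one for each layer passed, where $r=r_\ell+f_\ell-f$.

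We claim that every such pair $(f,r)$ satisfies

$$r\ge\bar r(f)\quad\text{or}\quad r+1\ge cf.\tag{5}$$

This holds at $(n,0)$, and it survives replacing $r$ by $\min(r,\bar r(f))$. Consider a move to $(f-1,r+1)$. The second alternative is clearly preserved, so suppose $r\ge\bar r(f)$ and $cf\ge r+2$. If $\bar r(f)=n-f$, then $\bar r(f-1)\le n-f+1\le r+1$. Otherwise (2) gives $N(f-1,r+2)\ge N(f,r+1)>M$, and again $\bar r(f-1)\le r+1$. This proves (5). Hence

$$W_\ell\le e^{o(n)}\prod_{f=1}^n\max\Big(1,\frac{cf}{\bar r(f)+1}\Big).$$

Let $f^*$ be the least $f$ such that $L_f,\dots,L_n$ all have size at most $M$. Then $f^*=\phi_0n+o(n)$. The factors with $f>f^*$ telescope to $|L_{f^*}|\le M$, and the factor at $f^*$ is at most $cn$.

Now let $f<f^*$. If $\bar r(f)=n-f$, then $L_f$ lies beyond the largest layer, and the factor is $1$. Otherwise $N(f,\bar r(f)+1)>M$, so (4) bounds the factor by $\max(1,1/w(f/n))$. Taking logarithms gives a Riemann sum for the integral in Proposition 1. We have proved the following.

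**Theorem 1.** *Fix $c\ge2$ and $1<\mu<c+1$. The general test sequencing problem with polynomially many treatments and disorder states can be solved exactly and deterministically with $\mu^{n+o(n)}$ memory and $\tau_c(\mu)^{n+o(n)}$ operations, including all probabilistic inference. The numerical steps of the algorithm form a monotone program.*

## 4 THE LOWER BOUND

We examine a program near an instance on which many policies tie. A random one of these policies lets us assign to each of its nodes a measure of progress, which moves from $0$ to $1$ during the computation. At any time, a node and its children have the same progress unless the node belongs to an exceptional set, which is not much larger than the memory. An expansion inequality then shows that a short program has a node whose progress changes at a step that cannot change it.

### 4.1 AN INSTANCE WITH MANY OPTIMAL POLICIES

The instance has $n$ main tests and $2m$ auxiliary tests, where $m^2\ge cn$ and $m=O(\sqrt n)$. Every large total number of tests can be split in this way, and the difference is absorbed by the $o(n)$ terms. After Proposition 2, states and scenarios refer only to the main tests.

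A *full policy* $\pi$ orders exactly $n-1$ main tests on every branch. Its nodes are states, and its leaves have one star. Let $\pi(x)$ be the test that it skips in scenario $x$. Let $e_\pi$ be the vector whose $(x,i)$ coordinate is $1$ if $\pi(x)=i$ and $0$ otherwise.

**Proposition 2.** *There are costs and values with $a=b=2$, and an affine map $u\mapsto p_u$, with the following property. For all $u$ near $0$, the table $p_u$ is a positive probability table whose optimal value is a constant plus $\max_\pi\langle e_\pi,u\rangle$. The maximum is over full policies.*

*Proof.* First consider a labeling problem on the main tests. The scenario is uniform, each test costs $C=1/(4n^2c^n)$, and stopping with label $\lambda$ earns $G(x,\lambda)$. There are $m^2$ labels, including the pairs $(i,\kappa)$ with $1\le i\le n$ and $\kappa$ a residue modulo $c$. Such a pair *fits* $x$ if $\kappa\equiv\sum_{l\ne i}x_l$. Set $G(x,\lambda)=1/(2n)+u_{x,i}$ if $\lambda=(i,\kappa)$ fits $x$, and $G(x,\lambda)=0$ otherwise.

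At $u=0$, a misfit in one scenario loses $c^{-n}/(2n)>nC$, so optimal policies never misfit. A state on which $(i,\kappa)$ always fits has no star other than $i$. The optimal policies are thus exactly the full policies, with their forced labels. For small $u$, the optimal value is

$$F(u)=F(0)+c^{-n}\max_\pi\langle e_\pi,u\rangle .$$

We next replace the choice of label by a choice of auxiliary tests. Identify the labels with pairs $(\lambda_1,\lambda_2)\in\{1,\dots,m\}^2$, and form two groups of $m$ tests. Each auxiliary test has a sign. Its result is $1$ if the sign is positive, and is independently uniform on the other results if the sign is negative. The disorder $D$ and the treatment both lie in $\{-1,1\}$, with value $1$ if they agree and $0$ otherwise.

Define two distributions, in both of which $x$ is uniform and independent of the signs.

* Under $P_0$, each group shares one fair sign, the two signs are independent, and $D$ is their product.
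* Under $P_1$, the signs $y_1,\dots,y_m,y'_1,\dots,y'_m$ are independent and fair, and $\mathrm E[D\mid x,y,y']=\sum_\lambda G(x,\lambda)\,y_{\lambda_1}y'_{\lambda_2}$.

For small $u$ the last sum lies in $(-1,1)$. Let $p_u=(1-\eta)P_0+\eta P_1$, where $\eta>0$. Auxiliary tests cost $1/10$ and main tests cost $\eta C/2$.

Call a policy *regular* if, on every branch, it orders exactly one test from each group and treats according to the product of their signs. At $\eta=0$, regular policies earn $4/5$ and all others earn strictly less. There are finitely many policies, so we can fix $\eta>0$ such that every optimal policy is regular for all small $u$.

Suppose a regular policy ends with main state $s$ and auxiliary tests $\lambda=(\lambda_1,\lambda_2)$. This branch has the same probability under $P_0$ and $P_1$. The treatment is always correct under $P_0$. Under $P_1$ it is correct with probability $\frac12+\frac12\mathrm E[G(x,\lambda)\mid x\in s]$, because every other term contains an unobserved fair sign.

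The two auxiliary results act only as independent randomization. Regular policies therefore correspond to mixtures of labeling policies, and every labeling policy arises. The optimal value is $4/5-\eta/2+(\eta/2)F(u)$. Rescaling $u$ completes the proof. □

### 4.2 LINEARIZING THE PROGRAM

Fix an exact monotone program for these costs and values. By induction, the result of instruction $g$ has a one-sided directional derivative at $u=0$ of the form $u\mapsto\max_{z\in K_g}\langle z,u\rangle$, for a polytope $K_g$. Initial registers have $K=\{0\}$. If $g'$ and $g''$ produced the operands of $g$, there are two cases.

* The instruction is *linear*: $K_g=\alpha K_{g'}+\beta K_{g''}+\{\gamma\}$ with $\alpha,\beta\ge0$. This covers every $\psi$, by the chain rule, and every maximum whose operands are unequal at $u=0$.
* The instruction is a *tie*, a maximum whose operands are equal at $u=0$. Then $K_g=\operatorname{conv}(K_{g'}\cup K_{g''})$.

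By Proposition 2, the last polytope is $P=\operatorname{conv}\{e_\pi\}$. Every $z\in P$ is nonnegative and has $\sum_i z_{x,i}=1$. It also has $z_{x,i}=z_{x',i}$ whenever $x$ and $x'$ differ only in test $i$.

The *width* of a polytope in a coordinate is the difference between the largest and smallest values of that coordinate. Let $\rho_g(x)$ be the largest width of $K_g$ in any coordinate $(x,i)$. The function $\rho_g$ depends only on the program. It is identically $0$ for initial registers and identically $1$ for the last instruction.

Now take a full policy $\pi$. At each tie, *select* an operand with the larger derivative in direction $e_\pi$, using a fixed rule in case of equality. Give it coefficient $1$, give the other operand coefficient $0$, and set $\gamma=0$. Every instruction now has coefficients $\alpha,\beta$.

Let $\omega_g\ge0$ be the sum, over paths from $g$ to the output, of the products of these coefficients. Call $g$ *active* if $\omega_g>0$. Say that $\pi$ *respects* a function of the scenario if the function is constant on each leaf of $\pi$.

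**Proposition 3.** *Let $g$ be active for $\pi$.*

1. *The policy $\pi$ respects $\rho_g$.*
2. *If $g$ is linear, then $\rho_g=\alpha\rho_{g'}+\beta\rho_{g''}$.*
3. *Suppose that $g$ is a tie, that it is also active for $\pi'$, and that both policies select $g'$. Then $\pi(x)=\pi'(x)$ whenever $\rho_g(x)\ne\rho_{g'}(x)$.*

*Proof.* Define points recursively by $z_g=\alpha z_{g'}+\beta z_{g''}+\gamma$. Each $z_g$ maximizes $\langle\cdot,e_\pi\rangle$ on $K_g$, so the last point is $e_\pi$. Replace $z_g$ by any other point of $K_g$ and recompute the later points. They remain in their polytopes, and hence

$$e_\pi+\omega_g(K_g-z_g)\subseteq P.\tag{6}$$

The left side contains $e_\pi$, and its points satisfy $0\le z_{x,i}\le1-z_{x,\pi(x)}$ for $i\ne\pi(x)$. So $\rho_g(x)$ is the width of $K_g$ in coordinate $(x,\pi(x))$.

On $P$, these coordinates are equal for all scenarios in one leaf of $\pi$. This proves part 1. Part 2 follows because widths add under Minkowski sums, and operands with positive coefficients are active.

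For part 3, suppose $\pi(x)\neq\pi'(x)$. Coordinate $(x,\pi(x))$ is $1$ in $e_\pi$ and $0$ in $e_{\pi'}$. By (6), the point $z_g$ defined for $\pi$ maximizes this coordinate on $K_g$, and the point defined for $\pi'$ minimizes it. Both points lie in $K_{g'}\subseteq K_g$, so $\rho_g(x)=\rho_{g'}(x)$. □

### 4.3 THE EXCEPTIONAL STATES OF A STORED VALUE

From now on $\pi$ is random: each node independently orders a uniformly chosen remaining test, until one star is left. Along any fixed scenario, the tests appear in uniformly random order.

We will use one observation twice. Suppose that, for each of two or more tests at a state, all children except a designated one are constant for a function $\rho$. Children for different tests intersect, so all those constants are equal. Thus $\rho$ is constant outside the intersection of the designated children.

**Proposition 4.** *If $\rho$ is not constant on a state with $f$ stars, a random subtree rooted there respects $\rho$ with probability at most $\min(1/2,\,2/f)$.*

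*Proof.* For $f=1$ the probability is $0$. For $f\ge2$, let $q$ be the inductive bound for $f-1$, taking $q=0$ when $f=2$.

If $\rho$ depends on only one of the remaining tests, the probability is at most $1/f+(1-1/f)q^2$. This is at most $1/2$ for $f\le4$ and at most $2/f$ for $f\ge5$.

Otherwise every test has a nonconstant child. Let $\delta$ be the fraction of tests with at least two. The probability is at most $(1-\delta)q+\delta q^2\le q(1-\delta/2)$. This suffices if $f\le4$ or $\delta\ge2/f$.

In the remaining case, at least two tests have exactly one nonconstant child. By the observation, $\rho$ is constant outside the intersection of all such children. Choose a scenario $x$ at which $\rho$ takes a different value. Changing the result of any of these tests in $x$ changes $\rho$, so a respecting subtree cannot skip any of them at $x$. The probability is therefore at most $\delta<2/f$. □

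Call a state *mixed* for $\rho$ if no value of $\rho$ occupies more than a fraction $1-1/(2c)$ of its scenarios. A function can have very many mixed states. The next result says that few of them matter.

**Proposition 5.** *Fix $\varepsilon>0$. For every function $\rho$ there is a set $\Gamma(\rho)$ of $e^{o(n)}$ states such that the following event has probability $\exp(-\Omega(n\sqrt{\ln n}))$: the policy $\pi$ respects $\rho$ and has a mixed node outside $\Gamma(\rho)$ with at least $\varepsilon n$ stars. Both bounds are uniform in $\rho$.*

*Proof.* Call a step from $s$ to $s[i\leftarrow y]$ *branching* if $\rho$ is nonconstant on $s[i\leftarrow y']$ for some $y'\neq y$. Put $\nu=\lceil n/\sqrt{\ln n}\rceil$. Let $\Gamma(\rho)$ consist of the mixed states reachable from the root by a path with fewer than $\nu$ branching steps.

Consider a path with at least $\nu$ branching steps that ends with at least $\varepsilon n$ stars. Given that it occurs in $\pi$, the subtrees beside it are independent. By Proposition 4, $\pi$ then respects $\rho$ with probability at most $(2/(\varepsilon n))^\nu$. The occurrence probabilities of all paths sum to the number of nodes of $\pi$, which is at most $c^n$. This gives the probability bound.

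To count $\Gamma(\rho)$, define the *signature* of $s$ as the set of pairs $(i,y)$ such that $s_i=*$ and $\rho$ is constant on each $s[i\leftarrow y']$ with $y'\ne y$. If three different tests occur in it, the observation shows that one value occupies a fraction at least $1-c^{-3}>1-1/(2c)$ of $s$. The signature of a mixed state thus involves at most two tests, and there are $O(n^2)$ possibilities.

For each state of $\Gamma(\rho)$, choose a qualifying path and record the unordered set of observations made at its branching steps. There are at most $\sum_{k<\nu}\binom nkc^k=e^{o(n)}$ such sets. We claim that this set and the signature determine the state.

Suppose that $s$ and $s'$ share both, and that the path to $s'$ makes an observation absent from $s$. Let $(i,y)$ be the first such observation, made at state $s''$. Then $s\subseteq s''$. This step is not branching, since $s$ contains all the recorded observations. So $\rho$ is constant on each $s''[i\leftarrow y']$ with $y'\ne y$.

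Because $\rho$ is nonconstant on $s$, it follows that $s_i=*$. Then $(i,y)$ belongs to the signature of $s$ but not to that of $s'$, a contradiction. By symmetry, $s=s'$. □

### 4.4 EXPANSION BETWEEN LAYERS

Again let $j=\lceil\sqrt n\rceil$. Say that $A\subseteq L_{f-j}$ *traps* $s\in L_f$ if the following holds for every scenario $x\in s$: ordering $j$ uniformly random distinct remaining tests, with results taken from $x$, leads into $A$ with probability at least $1-1/n$.

**Proposition 6.** *Fix $1<\mu<c+1$ and $\varepsilon>0$. If $f\ge\varepsilon n$ and $A$ traps at least $B=\lceil\mu^n\rceil$ states of $L_f$, then*

$$\ln|A|\ge\ln B+j\ln\frac1{w(f/n)}-o(j),$$

*uniformly in $f$ and $A$.*

*Proof.* Let $X$ be uniform on $B$ trapped states. Given $X_{<i}=(X_1,\dots,X_{i-1})$, let $\sigma_i$ be the probability that $X_i=*$, and let $y_i$ be a least likely result of $X_i$ other than $*$. When $\sigma_i>0$, write the probability of that result as $\sigma_iw_i$. Since $\sum_i\mathrm E\,\sigma_i=f$, the operation

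$$\langle Q_i\rangle=\frac1f\sum_i\mathrm E[\sigma_iQ_i]$$

is an average. Terms with $\sigma_i=0$ are omitted.

Consider a distribution with mass $\sigma$ on $*$ and masses $\sigma v_1,\dots,\sigma v_c$ on the results. Its entropy is

$$\sigma\Big[\Big(1+\sum_yv_y\Big)\ln\Big(1+\sum_yv_y\Big)-\sum_yv_y\ln v_y\Big].$$

The bracket increases in each $v_y$, so it is at least $Z(\min_yv_y)$. The chain rule gives $\langle Z(w_i)\rangle\le(\ln B)/f$.

Put $q=j/f$. Concavity gives $Z(w_i+q)\le Z(w_i)+Z(q)$, and $Z(q)=o(1)$. As $Z$ is convex in the logarithm of its argument, Jensen's inequality yields

$$Z\big(\exp\langle\ln(w_i+q)\rangle\big)\le\frac{n\ln\mu}{f}+o(1).$$

The ratio $n/f$ stays in $[1,1/\varepsilon]$, so

$$\langle\ln(w_i+q)\rangle\le\ln w(f/n)+o(1).\tag{7}$$

Obtain $Y$ from $X$ by replacing each star $i$ by $y_i$, independently with probability $q$. Given $X_{<i}$, the variable $Y_i$ is independent of $Y_{<i}$. Hence $H(Y)\ge\sum_iH(Y_i\mid X_{<i})$, where $H$ denotes entropy.

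Passing from $X_i$ to $Y_i$ moves conditional mass $q\sigma_i$ from $*$ to $y_i$. The entropy changes by

$$\int_0^{q\sigma_i}\ln\frac{\sigma_i-t}{\sigma_iw_i+t}\,dt\ \ge\ q\sigma_i\ln\frac{1-q}{w_i+q}.$$

Summing and using (7),

$$H(Y)\ge\ln B+j\ln\frac1{w(f/n)}-o(j).$$

Let $Y'$ be obtained by replacing exactly $j$ random stars in the same way. Couple $Y$ and $Y'$ through one random ordering of the stars. They then differ in at most $\sqrt j$ positions on average, so $H(Y\mid Y')=O(\sqrt j\ln n)=o(j)$.

The replacement results are determined by $X$, and $X$ is trapped. Thus $Y'\in A$ with probability at least $1-1/n$, and

$$H(Y')\le\ln2+\ln|A|+\ln(c+1).$$

The result follows from $H(Y)\le H(Y')+H(Y\mid Y')$. □

### 4.5 THE COMPLEXITY OF MONOTONE PROGRAMS

**Theorem 2.** *Fix $c\ge2$ and $1<\mu<c+1$. For all large $n$ there are test costs and treatment values, with $a=b=2$, for which every exact monotone program with at most $\mu^{n+o(n)}$ registers has at least $\tau_c(\mu)^{n-o(n)}$ instructions.*

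*Proof.* Use the instance of Proposition 2, and let $M$ be the number of registers. Fix $\mu'$ with $\mu<\mu'<c+1$. In this proof, $B$, $w$, $\phi_0$ and $\phi_1$ are defined from $\mu'$. Fix also $\varepsilon\in(\phi_1,\phi_0)$, and let $\Delta=e^{o(n)}$ bound the size of every $\Gamma(\rho)$.

*Time intervals.* Put $k=\lceil3\log_cn\rceil$ and $B^+=2n^kB$. Let $f_0$ be the largest $f$ with $|L_f|\ge2B^+$, so that $f_0=\phi_0n+o(n)$. Put $f_\ell=f_0-\ell(j+k)$, and let $\bar\ell$ be the last index with $f_{\bar\ell}\ge\varepsilon n$.

We have $\ln(B^+/B)=o(j)$, and $\ln(1/w(\phi))$ is bounded below by a positive constant for $\phi\ge\varepsilon$. By Proposition 6, for each $\ell<\bar\ell$ we can choose a positive integer $R_\ell$ with

$$\ln R_\ell=j\ln\frac1{w(f_\ell/n)}-o(j)$$

such that every subset of $L_{f_{\ell+1}}$ of size at most $R_\ell B^+$ traps fewer than $B$ states of $L_{f_\ell-k}$. Put $R_{\bar\ell}=\lfloor B/(2\Delta)\rfloor$ and $T=\prod_{\ell=0}^{\bar\ell}R_\ell$. Since $k=o(j)$,

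$$\frac{\ln T}{n}\longrightarrow\ln\mu'+\int_\varepsilon^{\phi_0}\ln\frac1{w(\phi)}\,d\phi.\tag{8}$$

We show that for large $n$ the program has more than $T$ instructions. Letting $\varepsilon\downarrow\phi_1$ and then $\mu'\downarrow\mu$ proves the theorem, by Proposition 1 and the continuity of $\tau_c$.

Suppose otherwise, and pad the program to exactly $T$ instructions by copying its output. The interval $[0,T]$ has level $0$. Divide each interval of level $\ell<\bar\ell$ into $R_\ell$ equal subintervals of level $\ell+1$. An interval of the last level contains $R_{\bar\ell}$ instructions.

*Sets to avoid.* For each interval $I$ of level $\ell$ we define a set $A(I)\subseteq L_{f_\ell}$ of size at most $B^+$. These sets do not depend on $\pi$.

At the last level, $A(I)$ consists of the states of $L_{f_{\bar\ell}}$ that lie in $\Gamma(\rho_g)$ for an operand $g$ of some instruction in $I$. There are at most $2\Delta R_{\bar\ell}\le B$ of them.

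At an earlier level, let $A'(I)$ be the union of the sets of the subintervals of $I$. Put $s\in L_{f_\ell}$ in $A(I)$ if either of the following holds.

* Some descendant $k$ steps below $s$ is trapped by $A'(I)$.
* The state $s$, or a descendant at most $j+k$ steps below it, lies in $\Gamma(\rho_g)$ for a result $g$ held in a register at an endpoint of $I$.

The first condition admits at most $n^kB$ states, by the choice of $R_\ell$. The second admits at most $2M\Delta n^{j+k}\le B$ states, because $\mu<\mu'$. Thus $|A(I)|\le B^+$.

*Choosing a policy.* By (8), $T=e^{O(n)}$. We claim that some full policy has the following four properties.

* **(a)** It has a node in $L_{f_0}\setminus A([0,T])$.
* **(b)** For every interval $I$ of level $\ell<\bar\ell$, every node in $L_{f_\ell}\setminus A(I)$ has a descendant node in $L_{f_{\ell+1}}\setminus A'(I)$.
* **(c)** For every active $g$, every node with at least $\varepsilon n$ stars that is mixed for $\rho_g$ lies in $\Gamma(\rho_g)$.
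* **(d)** For every active tie $g$ with selected operand $g'$, the functions $\rho_g$ and $\rho_{g'}$ differ on fewer than $c^{\varepsilon n}/4$ scenarios.

Under a random policy and a uniform scenario, the node reached in $L_{f_0}$ is uniform. So (a) holds with probability at least $1/2$.

For (b), fix $I$ and $s\in L_{f_\ell}\setminus A(I)$. Condition on $s$ being a node and on the next $k$ levels below it. None of the $c^k\ge n^3$ resulting nodes is trapped by $A'(I)$. Each therefore has a scenario along which its next $j$ steps end outside $A'(I)$ with probability greater than $1/n$. Their subtrees are independent, so all fail with probability at most $e^{-n^2}$. There are only $e^{O(n)}$ pairs $(I,s)$.

Property (c) holds with probability $1-o(1)$, by Propositions 3 and 5 and a union bound over $g$.

For (d), fix $g$ and $g'$, and let $J$ be the set where the two functions differ. By Proposition 3, all policies that activate $g$ and select $g'$ skip the same tests on $J$. Condition on the random policy down to its nodes with two stars. At least $|J|/c^2$ of these nodes meet $J$, and each independently makes the required choice with probability at most $1/2$. If $|J|\ge c^{\varepsilon n}/4$, the resulting probability is doubly exponentially small, and a union bound applies.

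Fix a policy with all four properties.

*Progress.* For a state $s$, let $\operatorname{maj}_g(s)$ be the value that $\rho_g$ takes on more than half of $s$, or $0$ if there is none. For $0\le t\le T$, define $\Phi_t(s)$ as follows. Give the initial registers the value $0$, and give each instruction $g\le t$ the value $\operatorname{maj}_g(s)$. Give each later instruction $\alpha$ times the value of its first operand plus $\beta$ times the value of its second. Let $\Phi_t(s)$ be the value of the output.

Then $\Phi_0(s)=0$ and $\Phi_T(s)=1$. If $g$ is the instruction at step $t$, then

$$\Phi_t(s)-\Phi_{t-1}(s)=\omega_g\big[\operatorname{maj}_g(s)-\alpha\operatorname{maj}_{g'}(s)-\beta\operatorname{maj}_{g''}(s)\big].\tag{9}$$

Moreover, $\Phi_t(s)$ is a linear combination of the numbers $\operatorname{maj}_g(s)$ for the active results $g$ held in registers at time $t$. Its coefficients do not depend on $s$.

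If $s$ is not mixed for $\rho_g$, its majority value occupies more than half of every child. Consequently, if $s$ is not mixed for any active result held at time $t$, then $\Phi_t$ has the same value on $s$ and its children.

*Descent.* Say that an interval $[t,t']$ *changes* $s$ if $\Phi_t(s)\ne\Phi_{t'}(s)$. We construct, at every level $\ell$, an interval $I_\ell$ and a node $s_\ell\in L_{f_\ell}\setminus A(I_\ell)$ that it changes. Property (a) provides these at level $0$.

Given $I_\ell$ and $s_\ell$, use (b) to choose a descendant node $s_{\ell+1}\notin A'(I_\ell)$. By (c) and the second condition defining $A(I_\ell)$, no node on the path between them is mixed for an active result held at an endpoint of $I_\ell$. Thus $I_\ell$ also changes $s_{\ell+1}$. So does one of its subintervals, which we take as $I_{\ell+1}$. Finally, $s_{\ell+1}\notin A(I_{\ell+1})$, since that set is contained in $A'(I_\ell)$.

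At the last level we obtain a node $s\notin A(I_{\bar\ell})$ and an instruction $g$ in $I_{\bar\ell}$ for which (9) is nonzero. In particular, $g$ is active. By (c), $s$ is not mixed for any operand of $g$ with positive coefficient. Each such operand therefore has its majority value on more than $3/4$ of $s$.

If $g$ is linear, Proposition 3 shows that $\rho_g=\alpha\operatorname{maj}_{g'}(s)+\beta\operatorname{maj}_{g''}(s)$ on more than half of $s$. If $g$ is a tie, the same conclusion follows from (d), because $s$ contains at least $c^{\varepsilon n}$ scenarios. In both cases (9) is zero, a contradiction. □

## 5 COMPARISON OF MEMORY BUDGETS

Theorems 1 and 2 identify $\tau_c(\mu)$ as the optimal base for monotone programs. Table 1 gives numerical values of (3) for binary tests. Its first column is the limiting case, the decision circuit of Liu and Shachter (2015).

| Memory base $\mu$ | 3 | 2.8 | 2.5 | 2 | 1.5 |
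|---|---|---|---|---|---|
| Time base $\tau_2(\mu)$ | 3 | 3.04 | 3.19 | 3.87 | 6.52 |

Table 1: Optimal bases for monotone programs with binary tests

Taking $\mu$ slightly below $2$ gives an algorithm with $O(3.88^n)$ operations whose working memory is asymptotically smaller than the input table. The two ends of the curve behave as follows.

**Corollary 1.** *Fix $c\ge2$.*

1. *As $\delta\downarrow0$, we have $\tau_c(c+1-\delta)=c+1+\Theta(\delta^{3/2})$.*
2. *For the costs and values of Proposition 2, exact monotone programs with $2^{o(n)}$ registers need $2^{\omega(n)}$ instructions.*

*Proof.* Since $h'(\xi^*)=0$ and $h''(\xi^*)<0$, the range of integration in (3) has length $\Theta(\sqrt\delta)$. The integrand is $O(\delta)$ throughout and $\Omega(\delta)$ on the upper half of the range. This proves part 1.

As $\mu\downarrow1$, we have $\xi_0\to0$, and the nonnegative integrand increases pointwise to $1/\xi$. Hence $\tau_c(\mu)\to\infty$. Part 2 follows by applying Theorem 2 for every fixed $\mu>1$. □

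## 6 CONCLUSIONS

Recursive coalescence reduces the cost of exact test sequencing from factorial to exponential. We have determined how much of that gain monotone programs can retain under every exponential memory budget. A small reduction in the base of the memory costs a much smaller increase in the base of the time, but no such reduction is free. With subexponential memory, no monotone program runs in single-exponential time. This separates adaptive testing from ordering problems such as the traveling salesperson problem, where polynomial memory suffices for single-exponential time.

The results are asymptotic, and we have not optimized the subexponential factors or tested the algorithm in practice. The lower bound does not cover subtraction of optimized values, or pruning that depends on the data. Whether either can beat the curve (3) in the worst case remains open.
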